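# Abstention-Free Graph Classification against Topology Attack with Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothed graph classifier abstains when its Monte Carlo samples show no clear winner, so an attacker can deny service by steering a graph toward a near tie. Under Gaussian smoothing on a continuous domain, every non-constant classifier has ties. Under Bernoulli smoothing, the class probabilities can jump over them. In this work, we ask how many samples a non-constant, isomorphism-invariant classifier needs in order to answer on every graph with $n$ nodes. We prove that the answer is $\Theta(n\log n)$, and we determine its dependence on the noise and confidence levels up to absolute constants. With $K$ classes the answer is $\Theta(n\log n+\log K)$. In contrast, separating the cycle from the circular ladder costs $\Theta(n^2)$ samples.

## I. Introduction

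Graph classifiers are applied to molecules, programs and social networks, where an adversary may be able to insert or remove edges. Gao, Hu and Gong [1] protect such a classifier by randomized smoothing. Each node pair is flipped with probability $1-\beta$, a base classifier votes on $M$ noisy copies of the graph, and the winner is returned with a certified $l_0$ radius. If the vote is too close, the algorithm abstains.

An abstention is itself a success for the attacker, and it is natural to ask whether it can be ruled out. With Gaussian noise on $\mathbb R^d$ it cannot, because the class probabilities are continuous and tie on the decision boundary. With Bernoulli noise it can. The base classifier that reads one fixed entry of the adjacency matrix wins by $2\beta-1$ on every input.

That example depends on the numbering of the nodes, which a graph classifier must ignore. We therefore ask: *how large can the gap between the two most likely classes be, simultaneously at all graphs, for a non-constant invariant classifier?*

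Standard tools leave a polynomial range open. Thresholding the number of edges gives a gap of order $1/n$. Known sensitivity bounds for graph properties imply that the gap is $O(1/\sqrt n)$. We show that neither is the truth.

Our contributions are the following:

- We prove that every non-constant invariant classifier has gap $O(1/\sqrt{n\log n})$ at some graph. The proof also shows that the least sensitive graph properties have gap only $O(1/n)$.
- We construct a classifier with gap $\Omega(1/\sqrt{n\log n})$ at every graph. Losing only a constant factor, it can have $2^{\Theta(n\log n)}$ classes.
- We derive the optimal sample budget of the algorithm of [1] in terms of the noise level, the confidence level and the number of classes.

Section II reviews earlier work. Section III states and proves the main theorem. Section IV evaluates the resulting sample budgets, and Section V concludes.

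## II. Related Work

Two lines of research bear on our question: randomized smoothing and the sensitivity of Boolean functions.

### A. Randomized Smoothing and Abstention

Randomized smoothing was developed in [2], [3], and abstention through a hypothesis test comes from [3]. Certificates for discrete data and graphs appear in [1], [4]–[6], and model invariances are used in [7], [8]. These works bound the radius at a given input from its class probabilities. Learned rejection for graph classifiers is studied in [9]. To our knowledge, the best gap achievable at all inputs has not been considered.

Our construction selects a hypothesis on a noisier copy of the data and tests it conditionally on that copy. This device comes from selective inference [10] and data fission [11].

### B. Sensitivity of Graph Properties

Turán [12] proved that every non-constant graph property has sensitivity at least $\lfloor n/4\rfloor$. The constant was improved in [13], [14] by arguments that also use interchangeable nodes. The order $n$ is attained by the property of having a node of degree $n-1$, so sensitivity alone cannot give our logarithmic factor.

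The case $b=0$ of our Lemma 1 is the usual Bessel inequality for first-level Fourier coefficients [15]. We also use Simon's lemma on subgraphs of the cube [16]. Boolean functions that equal their own smoothing are studied in [17]. Our extremal property asks for a relabelled copy of one partial assignment, as in [18]. It combines nodes of very high and very low degree, as the scorpion graphs of [19] do.

## III. Abstention-Free Smoothing for Graph Classification

This section fixes the model, states the main theorem, and proves its two halves.

### A. Notations and Graph Classification Model

A simple undirected graph on $V=\{1,\dots,n\}$ is a vector $x\in\{0,1\}^N$, where $N=\binom n2$. Nodes carry no attributes. We write $x\oplus B$ for $x$ with the pairs in $B$ flipped. The noise $\epsilon$ flips each pair independently with probability $q=1-\beta$, where $\beta\in(1/2,1)$ is fixed. Put
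$$\rho=2\beta-1,\qquad \chi=\frac{\rho^2}{\beta q},\qquad \lambda=\ln(1+\chi).$$

A base classifier $f$ maps graphs to a finite set of labels and may be randomized. It is *invariant* if the law of $f(x)$ depends only on the isomorphism class of $x$. The smoothed classifier is
$$g(x)=\arg\max_c p_c(x),\qquad p_c(x)=\Pr(f(x\oplus\epsilon)=c),$$
with ties broken by a fixed order of the labels. If $f$ is invariant, so is $g$.

Let $p_A(x)\ge p_B(x)$ be the two largest class probabilities. The *uniform margin* of $f$ is
$$\kappa(f)=\min_x\,\bigl(p_A(x)-p_B(x)\bigr).$$
Let $\kappa^*(n,K)$ be the supremum of $\kappa(f)$ over invariant $f$ for which $g$ takes at least $K$ values.

A pair $e$ is *sensitive* at $x$ if $g(x)\ne g(x\oplus e)$. The *sensitivity* $s$ of $g$ is the largest number of sensitive pairs at one graph.

### B. Attack Model

The algorithm of [1] draws $M$ noisy copies and finds the two largest label counts $\eta_A\ge\eta_B$. It abstains unless both of the following hold:

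- The two-sided test of $\eta_A\sim\mathrm{Bin}(\eta_A+\eta_B,1/2)$ has p-value at most $\alpha$.
- The Clopper–Pearson lower bound exceeds $1/2$, that is, $\Pr(\mathrm{Bin}(M,1/2)\ge\eta_A)<\alpha$.

The attacker knows $f$, may submit any graph on $V$, and aims to cause an abstention. We only ask the classifier to answer. A positive certified radius at every graph would force $g$ to be constant.

### C. The Optimal Uniform Margin

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for every $\beta\in(1/2,1)$ and all $n\ge n_0(\beta)$,*
$$c_1\frac{n\ln n}{\chi\lambda}\;\le\;\frac1{\kappa^*(n,2)^2}\;\le\;c_2\frac{n\ln n}{\chi\lambda}.\tag{1}$$
*Moreover, there is $a(\beta)>0$ such that, uniformly for $2\le K\le e^{a(\beta)n^2}$,*
$$\frac1{\kappa^*(n,K)^2}=\Theta_\beta(n\ln n+\ln K).\tag{2}$$
*In both cases the optimal order is attained by a deterministic invariant base classifier with $p_A(x)-1/2=\Omega(\kappa^*)$ at every graph.*

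### D. Limiting the Margin

*Proof of the lower bounds in (1) and (2).* Let $f$ be invariant, with $g$ non-constant and $\kappa=\kappa(f)>0$. We first show that few pairs can be sensitive near any one graph.

**Lemma 1.** *Let $x$ be a graph and let $e_1,\dots,e_Z$ be distinct pairs. Suppose each $e_i$ is sensitive at some graph within Hamming distance $b$ of $x$. Then*
$$2\kappa^2Z\le\chi(b+1)(1+\chi)^b.$$

*Proof.* Let $e_i$ be sensitive at $x\oplus B_i$ with $|B_i|\le b$. Sensitivity of $e_i$ does not depend on the value of that pair, so we may assume $e_i\notin B_i$.

Let $\ell_e=q/\beta$ if $\epsilon_e=0$, and $\ell_e=\beta/q$ otherwise. These likelihood ratios are independent, with mean $1$ and variance $\chi$. Define
$$\xi_i=(\ell_{e_i}-1)\prod_{e\in B_i}\ell_e,\qquad F_c=\Pr(f(x\oplus\epsilon)=c\mid\epsilon).$$
Then
$$\mathbb E[F_c\xi_i]=p_c(x\oplus B_i\oplus e_i)-p_c(x\oplus B_i).$$
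These two graphs have different winning labels, and the values of this expression at the two labels differ by at least $2\kappa$. Hence $\sum_c\mathbb E[F_c\xi_i]^2\ge2\kappa^2$.

If $j\ne i$ and $e_j\notin B_i$, then $\ell_{e_j}-1$ is independent of all other factors of $\xi_i\xi_j$, so $\mathbb E[\xi_i\xi_j]=0$. Each row of the Gram matrix $\Gamma$ of the $\xi_i$ therefore has at most $b+1$ nonzero entries. By Cauchy–Schwarz, each entry has absolute value at most $\chi(1+\chi)^b$. Thus $\|\Gamma\|\le\chi(b+1)(1+\chi)^b$, and
$$2\kappa^2Z\le\sum_c\sum_i\mathbb E[F_c\xi_i]^2\le\|\Gamma\|\sum_c\mathbb E[F_c^2]\le\|\Gamma\|.\qquad\square$$

Taking $b=0$ gives
$$\kappa^{-2}\ge 2s/\chi.\tag{3}$$

To go further, we will make many near copies of both endpoints of a sensitive pair. This is impossible when one endpoint is adjacent to almost every node and the other to almost none. Call $uv$ *moderate* in a graph if $|\deg u-\deg v|\le4n/5$. Flipping $uv$ does not change this condition.

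**Lemma 2.** *For $n\ge5$, any two graphs are joined by a sequence of moderate flips.*

*Proof.* We join an arbitrary graph to the complete graph. First delete moderate edges until none is left. Every remaining edge then joins a node of degree above $4n/5$ to a node of degree below $n/5$.

Let $L$ be the set of nodes of degree at most $4n/5$. It is independent, and its nodes have degree below $n/5$. Also $|L|>4n/5$, since either $L=V$ or $L$ contains all neighbours of a node outside $L$.

Split $L$ as evenly as possible and add all edges between the two parts. Degrees in $L$ stay at most $n/5+(n+1)/2\le4n/5$, so these flips are moderate. Now every degree is at least $n/5$, and all further additions are moderate. $\square$

**Lemma 3.** *For $n\ge160$ and $b=6+1280s/n$,*
$$\kappa^2n^2\le3200\,\chi(b+1)(1+\chi)^b.\tag{4}$$

*Proof.* By Lemma 2, some graph $x$ has a pair $uv$ that is both sensitive and moderate. Give each node $w\in R=V\setminus\{u,v\}$ the type $(x_{uw},x_{vw})$, and let $n_{00},n_{01},n_{10},n_{11}$ count the types. Since $|n_{10}-n_{01}|\le4n/5$,
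$$n_{00}+n_{11}+2\min(n_{10},n_{01})\ge n/5-2.$$
One of the three terms is at least $2h$, where $h=\lceil n/40\rceil$. So there are disjoint sets $U,W\subseteq R$ of size $h$ such that either both have type $(0,0)$, or both have type $(1,1)$, or $U$ has type $(1,0)$ and $W$ has type $(0,1)$.

Define a graph $y$ by
$$y_{u'w}=x_{uw}\quad(u'\in U,\ w\in R\setminus\{u'\}),$$
$$y_{v'w}=x_{vw}\quad(v'\in W,\ w\in R\setminus\{v'\}),$$
and by $y=x$ on all other pairs. The rules are consistent inside $U$ and inside $W$ because each set has a single type. They are consistent between $U$ and $W$ because $x_{uv'}=x_{vu'}$ in all three cases.

Consider the graphs at which $uv$ is sensitive and which agree with $x$ on all pairs meeting $\{u,v\}$. Let $z$ be one closest to $y$. If $z_e\ne y_e$, then $uv$ is not sensitive at $z\oplus e$. Hence $e$ is sensitive at $z$ or at $z\oplus uv$. It follows that $z$ and $y$ differ on at most $2s$ pairs.

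At least half of the nodes of $U$, and at least half of those of $W$, meet at most $d=8s/h\le320s/n$ of these pairs. Take two such nodes $u'\in U$ and $v'\in W$, and let $\pi=(u\,u')(v\,v')$. By invariance, $u'v'$ is sensitive at the relabelled graph $\pi z$.

For $w\notin\{u,u',v,v'\}$, we have $z_{uw}=z_{u'w}$ with at most $d$ exceptions, and $z_{vw}=z_{v'w}$ with at most $d$ exceptions. So $\pi z$ differs from $z$ on at most $6+4d\le b$ pairs. Lemma 1, applied at $z$ with $Z\ge h^2/4\ge n^2/6400$, gives (4). $\square$

If $s\ge n\ln n/(2560\lambda)$, then (3) gives $\kappa^{-2}\ge n\ln n/(1280\chi\lambda)$. Otherwise $(1+\chi)^b\le(1+\chi)^6\sqrt n$, and (4) gives $\kappa^{-2}=\Omega_\beta(n^{3/2}/\ln n)$, which is larger for $n\ge n_0(\beta)$. This proves the lower bound in (1) with $c_1=1/1280$.

For (2), we use Simon's lemma [16]: a nonempty subgraph of the $N$-cube with minimum degree at least $r$ has at least $2^r$ vertices. Each nonempty class of $g$ induces such a subgraph with $r=N-s$. Hence $K\le2^s$, and (3) gives $\kappa^{-2}\ge2\log_2K/\chi$. Together with (1), this proves the lower bound in (2). $\blacksquare$

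### E. Achieving the Margin

*Proof of the upper bounds in (1) and (2).* The classifier will locate a hidden pattern and then test whether the clean graph contains it exactly. The test has to notice a single wrong pair.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $S$ be a sum of independent bits with given means and $\operatorname{Var}S\le\sigma^2$, where $\sigma\ge1$. Let $0<\delta\le1$ and $\gamma=c_0\delta/\sigma$. Take an independent $T\sim\mathcal N(0,\sigma^2)$ and define $\theta$ by*
$$\Pr(S+T\le\theta)=1/2+\gamma.$$
*If the means are changed so that none decreases and one increases by at least $\delta$, then $\Pr(S+T\le\theta)\le1/2-\gamma$.*

*Proof.* Let $c_0=\frac38\varphi(6)$, where $\varphi$ is the standard normal density. Then $\gamma\le1/4$, so Chebyshev's inequality gives $|\theta-\mathbb ES|\le3\sigma$.

By monotonicity, it suffices to raise one mean by exactly $\delta$. Let $S'$ be the sum of the other bits. The probability drops by
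$$\delta\,\Pr(\theta-S'-1<T\le\theta-S').$$
Under the original means, $|S-\mathbb ES|\le2\sigma$ with probability at least $3/4$. On that event the displayed unit interval lies in $[-6\sigma,6\sigma]$. The drop is thus at least $\frac34\delta\varphi(6)/\sigma=2\gamma$. $\square$

A *pattern* $P$ assigns values $P_e\in\{0,1\}$ to some of the pairs. A graph *matches* $P$ if it has all of these values.

Choosing a pattern and testing it on the same data would bias the test. We therefore choose it after adding extra noise $\epsilon'$, which flips each pair with probability $q/2$. The combined noise $\tilde\epsilon=\epsilon\oplus\epsilon'$ has flip probability $\tilde q=q(3/2-q)$.

**Lemma 5.** *Let $n\ge n_0(\beta)$ and $n\le m\le n^2$. Let $\mathcal P$ be a family of patterns that is closed under relabelling of the nodes. Suppose each pattern specifies at most $m$ pairs and has a nonzero class label that relabelling preserves. Suppose also that a map $\mathrm{Dec}$ from graphs to $\mathcal P$ satisfies*
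$$\Pr(\mathrm{Dec}(x\oplus\tilde\epsilon)\ne P)\le n^{-2}\quad\text{whenever $x$ matches $P\in\mathcal P$.}\tag{5}$$
*Let $c(x)$ be the label of the pattern that $x$ matches, or $0$ if there is none. Then some deterministic invariant $f$ satisfies*
$$p_{c(x)}(x)\ge\frac12+\frac{c_0}{10}\sqrt{\frac{\chi}{m}}\qquad\text{for all }x.$$

*Proof.* By (5), no graph matches two patterns, so $c(x)$ is well defined and invariant.

Let $X=x\oplus\epsilon$, $Y=X\oplus\epsilon'$ and $P=\mathrm{Dec}(Y)$. Given $Y$, the pattern $P$ is fixed, and the bits $X_e\oplus P_e$ over its specified pairs are independent. Such a bit has mean $\mu_{ij}$, where $i=x_e\oplus P_e$ and $j=Y_e\oplus P_e$. Bayes' rule gives
$$\mu_{00}=1-\mu_{11}=\frac{q^2}{2-3q+2q^2}\le q^2,\qquad \mu_{10}=1-\mu_{01}=\frac{1-q}{3-2q}.$$
For both values of $j$,
$$\mu_{1j}-\mu_{0j}=\frac{\rho(2-q)}{(3-2q)(2-3q+2q^2)}\ge\frac\rho3.\tag{6}$$

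Set $\sigma^2=qm$ and $\delta=\rho/3$, so that $\gamma=c_0\delta/\sigma\ge\frac{c_0}5\sqrt{\chi/m}$. We start with the randomized classifier in Algorithm 1.

> **Algorithm 1: Selection and Testing**
>
> **Require:** a noisy graph $X$
>
> 1. Draw $\epsilon'$. Set $Y\leftarrow X\oplus\epsilon'$ and $P\leftarrow\mathrm{Dec}(Y)$.
> 2. If $Y$ disagrees with $P$ on more than $2qm$ pairs, return $0$.
> 3. Compute $\theta$ from Lemma 4 for the means $\mu_{0,Y_e\oplus P_e}$.
> 4. Let $S$ count the pairs on which $X$ disagrees with $P$. Draw $T\sim\mathcal N(0,\sigma^2)$.
> 5. Return the label of $P$ if $S+T\le\theta$, and $0$ otherwise.

In step 3 the variance is at most $mq^2+2qm/4\le\sigma^2$, so Lemma 4 applies.

Suppose $x$ matches no pattern. For every value of $Y$, it disagrees with the selected pattern somewhere. By (6) and Lemma 4, the output is $0$ with conditional probability at least $1/2+\gamma$.

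Suppose $x$ matches a pattern. Since $\tilde q\le3q/2$, (5) and Hoeffding's inequality show that this pattern is selected and passes step 2, except with probability $n^{-2}+e^{-q^2m/2}$. This is at most $\gamma/4$, because $\gamma=\Omega_\beta(1/n)$. The pattern is then accepted with conditional probability $1/2+\gamma$.

In both cases $p_{c(x)}(x)\ge1/2+3\gamma/4$. Applying a uniformly random relabelling before step 1 makes the classifier invariant and preserves this bound.

To remove the randomness, draw one output independently for each isomorphism class and fix it. Each class has probability at most $n!\beta^N=e^{-\Omega_\beta(n^2)}$ under $x\oplus\epsilon$. By Hoeffding's inequality, $p_{c(x)}(x)$ falls by more than $\gamma/4$ with probability at most
$$\exp\bigl(-\gamma^2/(8\,n!\beta^N)\bigr)<2^{-N}.$$
A union bound over $x$ finishes the proof. $\square$

It remains to find a small pattern that can be decoded whatever the rest of the graph is. Two patterns *conflict* on a pair if both specify it, with different values.

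Let $t$ be a multiple of $3$, and split $[t]$ into equal parts $I_0,I_1,I_2$. Fix a graph $H$ on $[t]$. An injection $\phi:[t]\to V$ gives node $\phi(i)$ the role $i$, and gives every other node the ordinary role $\circ$. The *anchor pattern* $A_\phi$ specifies that:

- the nodes $\phi(1),\dots,\phi(t)$ induce the graph $H$;
- each node of $\phi(I_1)$ is adjacent to every ordinary node;
- each node of $\phi(I_0)$ is adjacent to no ordinary node.

It specifies at most $tn$ pairs. We write $H(i,\circ)=H(\circ,i)=r$ for $i\in I_r$ and $r\in\{0,1\}$.

**Lemma 6.** *For every multiple $t$ of $3$ above an absolute constant, there is a graph $H$ with the following property. If $\phi$ and $\psi$ differ at exactly $j$ arguments, then $A_\phi$ and $A_\psi$ conflict on at least $jt/160$ pairs.*

*Proof.* Choose $H$ uniformly at random. Let $\tau(i)\in[t]\cup\{\circ\}$ be the role of the node $\phi(i)$ under $\psi$. The map $\tau$ is injective apart from the value $\circ$, and it moves exactly $j$ elements. Put $I=\{k:\tau(k)\in I_0\cup I_1\}$.

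First suppose $|I|\ge t/6$. Consider the unordered pairs $\{i,k\}$ with $\tau(i)\ne i$, $k\in I$ and $k\notin\{i,\tau(i)\}$. There are at least $j(t/6-2)/2$ of them. Both patterns specify $\phi(i)\phi(k)$, with values $H(i,k)$ and $H(\tau(i),\tau(k))$. Since $\tau(i)\notin\{i,k\}$, this compares a random entry of $H$ with a different random entry or with a constant.

Each random entry occurs in at most two comparisons. We can therefore greedily keep a third of the comparisons so that no two share a random entry. For $t\ge120$ this leaves at least $jt/40$ independent comparisons, each a conflict with probability $1/2$. By Hoeffding's inequality, fewer than $jt/160$ conflicts occur with probability at most $e^{-jt/320}$.

This event depends only on $H$ and $\tau$, and at most $t^{2j}$ maps $\tau$ move $j$ elements. For large $t$ we have $\sum_{j\ge1}(t^2e^{-t/320})^j<1$, so one $H$ works for all of them. It also works whenever the assumption $|I|\ge t/6$ holds with $\phi$ and $\psi$ exchanged.

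In the remaining case, more than $t/6$ nodes of $\psi(I_0)$ are ordinary under $\phi$, and more than $t/6$ nodes of $\phi(I_1)$ are ordinary under $\psi$. These two sets are disjoint. Every pair between them has value $1$ in $A_\phi$ and value $0$ in $A_\psi$. This gives at least $t^2/36\ge jt/36$ conflicts. $\square$

We now build the decoder. Since $1-2\tilde q=\beta\rho$ and $q\le\tilde q\le3q/2$,
$$\frac1{4\tilde q(1-\tilde q)}=1+\frac{\beta^2\rho^2}{4\tilde q(1-\tilde q)}\ge1+\frac\chi{24}\ge e^{\lambda/24}.$$
The Chernoff bound then gives
$$\Pr(\mathrm{Bin}(d,\tilde q)\ge d/2)\le\bigl(4\tilde q(1-\tilde q)\bigr)^{d/2}\le e^{-\lambda d/48}.\tag{7}$$

*Two classes.* Let $t$ be the least multiple of $3$ that is at least $38400\ln n/\lambda$, and give every $A_\phi$ the label $1$. Say that $A_\phi$ beats $A_\psi$ if $Y$ agrees with $A_\phi$ on more than half of their conflicts. The decoder returns the pattern that beats all others, or an arbitrary pattern if there is none.

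At most $n^{2j}$ injections differ from a given $\phi$ at $j$ arguments. If $x$ matches $A_\phi$, Lemma 6 and (7) bound the failure probability by
$$\sum_{j\ge1}n^{2j}e^{-\lambda jt/7680}\le2n^{-3}.$$
The empty graph matches no pattern, so both labels occur. Lemma 5 with $m=tn$ proves the upper bound in (1).

*$K$ classes.* A Hamming ball of radius $r/4$ contains at most a fraction $e^{-r/8}$ of $\{0,1\}^r$. Greedy selection therefore gives at least $e^{r/8}$ words of length $r$ with pairwise distance at least $r/4$.

For a large constant $C=C(\beta)$, take $t=3\lceil C\ln n\rceil$ and $m'=\lceil C\ln(nK)\rceil$. Choose such words $a_{t+1},\dots,a_n$ of length $t/3$, and $w_1,\dots,w_{K-1}$ of length $m'$. Fix a list of $m'$ pairs in $\{t+1,\dots,n\}$. This is possible when $\ln K\le a(\beta)n^2$ and $a(\beta)$ is small enough.

For a bijection $\phi:[n]\to V$ and a label $1\le c<K$, extend the anchor pattern of $\phi|_{[t]}$ by two requirements:

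- for each $i>t$, the adjacency vector from $\phi(i)$ to $\phi(I_2)$ is $a_i$;
- the images under $\phi$ of the listed pairs carry the word $w_c$.

This pattern has label $c$, and distinct choices of $(\phi,c)$ give distinct patterns.

The decoder finds the anchors as before. It then assigns to each other node the role with the nearest word $a_i$, and finally reads off the nearest word $w_c$. If the roles do not form a bijection, it returns an arbitrary pattern. By (7), it fails with probability at most
$$2n^{-3}+n^2e^{-\lambda t/576}+Ke^{-\lambda m'/192}\le n^{-2}.$$
All $K$ labels occur. Lemma 5 with $m=tn+m'$ proves the upper bound in (2). In both cases Lemma 5 also gives the last assertion of the theorem. $\blacksquare$

## IV. Performance Evaluation

Our evaluation is analytical. We convert margins into sample budgets, and then study the parameters and two of the topologies used in [1].

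### A. Setup

Fix $0<\alpha\le0.01$. Let $M^*(n,K,\alpha)$ be the least $M$ for which some invariant base classifier, with $g$ taking at least $K$ values, makes the algorithm of Section III-B abstain with probability at most $\alpha$ on every graph.

### B. Results

**Corollary 1.** *In the range of Theorem 1,*
$$M^*(n,2,\alpha)=\Theta\Bigl(\frac{n\ln n}{\chi\lambda}\ln\frac1\alpha\Bigr),\qquad M^*(n,K,\alpha)=\Theta_\beta\Bigl((n\ln n+\ln K)\ln\frac1\alpha\Bigr).$$
*The constants in the first estimate are absolute. The lower bounds hold even if abstention probability $1/2$ is allowed.*

*Proof.* At a graph attaining $\kappa=\kappa(f)$, every label has probability at most $(1+\kappa)/2$. Starting from single labels, merge the two least likely groups until at most three groups remain. Each group still has probability at most $(1+\kappa)/2$.

The algorithm answers only if some group receives at least $k$ votes, where $k$ is the least integer with $\Pr(\mathrm{Bin}(M,1/2)\ge k)<\alpha$. By monotonicity and Cauchy–Schwarz, this has probability at most $3\sqrt\alpha\,(1+\kappa^2)^{M/2}$. Answering with probability at least $1/2$ thus requires
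$$M\kappa^2\ge\ln\frac1{36\alpha}\ge\frac15\ln\frac1\alpha.\tag{8}$$

Conversely, suppose $p_A\ge1/2+\zeta$ everywhere and $M\ge2\zeta^{-2}\ln(2/\alpha)$. By Hoeffding's inequality, the class $g(x)$ receives at least $(1+\zeta)M/2$ votes with probability at least $1-\alpha/2$. On this event $\eta_A-\eta_B\ge\zeta M$, and the same inequality shows that both tests pass. Theorem 1 completes the proof. $\square$

We first consider the noise level. The factor $1/(\chi\lambda)$ is asymptotic to $(2\beta-1)^{-4}/16$ as $\beta\to1/2$, and to $(1-\beta)/\ln\frac1{1-\beta}$ as $\beta\to1$. The strong noise that gives the largest radii in [1] is therefore costly for avoiding abstention. The confidence level enters only through $\ln(1/\alpha)$.

Next, fix $\beta$ and $\alpha$ and vary the number of samples. Below a small multiple of $n\ln n$, only a constant smoothed classifier can avoid abstention. From a large multiple of $n\ln n$ up to $n^2$, the largest possible number of classes is $2^{\Theta(M)}$.

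Finally, we show that familiar tasks cost much more than the optimum.

**Corollary 2.** *Fix $\beta$ and $\alpha$. A non-constant invariant smoothed classifier needs $\Omega(n^2)$ samples to avoid abstention in each of the following cases:*

1. *its sensitivity is $O(n)$;*
2. *it is non-constant on the graphs of maximum degree at most a fixed $\Delta$.*

*For even $n$, the optimal budget among classifiers that separate the cycle from the circular ladder is $\Theta(n^2)$.*

*Proof.* Case 1 follows from (4) and (8).

In case 2, edge deletions join all these graphs to the empty graph, so one of them has a sensitive pair $uv$. For any pair $u'v'$ disjoint from $uv$, the relabelling $(u\,u')(v\,v')$ changes at most $8\Delta$ pairs and makes $u'v'$ sensitive. Apply Lemma 1 with $b=8\Delta$ and $Z=\binom{n-2}2$, and then (8).

The cycle and the circular ladder fall under case 2, and they have $n$ and $3n/2$ edges. For the matching upper bound, apply Lemma 4 to the noisy edge count of a graph with $n$ edges, taking $\sigma^2=N\beta q$ and $\delta=\rho$. The resulting test is invariant. Its smoothing decides whether a graph has at most $n$ edges, with $p_A\ge1/2+\Omega(1/n)$ everywhere. As in Corollary 1, $O(n^2)$ samples then suffice. $\square$

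## V. Conclusion

We have determined the cost of never abstaining under Bernoulli smoothing. The best uniform margin of a non-constant invariant graph classifier has order $1/\sqrt{n\log n}$, so the optimal sample budget has order $n\log n$. The constants in our construction are large, and we do not claim that the extremal classifier is practical. The leading constant remains open, as does the question of whether a monotone graph property can do better than $n^2$ samples.
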